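# THE PARTICLE COMPLEXITY OF NEURAL BAYESIAN FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural Bayesian Filtering (NBF) tracks a posterior by generating particles from an embedding, simulating them, and embedding the result. Its known convergence theorem assumes finitely many states, a perfect model, and positive observation probabilities. We determine how many particles NBF needs when its model is chosen optimally. On any state space, with $n$ particles, horizon $\tau$, and positive observations from a finite set $\mathsf Y$, the expected largest squared total variation error is $O(\tau\log|\mathsf Y|/n)$. No mixing is required, and no model does better in the worst case. Without positivity, the optimal rate for binary observations and the usual invariant encoders is $\tau^2/n$. A generator with squared Hellinger error $\eta$ adds only $O(\tau\eta)$. In contrast, a model that reproduces its weighted particles perfectly can need exponentially many particles in $\tau$.

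## 1 INTRODUCTION

A filter summarizes what a sequence of observations says about a hidden state. The state space is often enormous even when each observation says little. Consider an observer who learns only whether a robot has hit a wall. After $\tau$ steps, the observer has received $\tau$ bits, whatever the size of the building. One might hope that the number of samples needed to track the robot is governed by those bits.

Particle filters do not have this property. Their long-horizon guarantees generally require the system to forget its past, and in high dimension they can need exponentially many particles (Snyder et al., 2008).

Solinas et al. (2025) introduced **Neural Bayesian Filtering**, which replaces resampling with a learned encoder and generator. In their experiments it needs far fewer particles than a particle filter. Their Theorem 4.1 and Corollary 4.2 give almost sure convergence and the rate $O_p(n^{-1/2})$ for a fixed finite system, a fixed horizon, a perfect model, and positive observations. Particle filters satisfy the same statements, so these results leave open whether an embedding can provably help.

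In this paper, we show that it can, and we find the optimal worst-case rate. The filtering algorithm is unchanged; we choose only its model. The main idea is to give each belief an integer label. An observation lengthens the label by at most $\log|\mathsf Y|$. Our encoder makes a large error only by shortening the label in proportion, on average. The total error is therefore paid for by the bits that have been observed.

### 1.1 MAIN CONTRIBUTIONS

**A Bound Independent of the State Space** Under positivity, $O(\tau\log|\mathsf Y|/\delta^2)$ particles give total variation error $\delta$ along the whole trajectory. The result allows continuous states and changing dynamics, and extends to imperfect generators.

**Matching Lower Bounds** No model improves this dependence on $\tau$, $|\mathsf Y|$, or $\delta$. For invariant encoders, dropping positivity costs exactly one more factor of $\tau$.

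**One Model for Changing Controls** A single time-independent model handles adaptive switching among finitely many dynamics with $O(\tau^3)$ particles, again on any state space.

## 2 BACKGROUND

We use the setting of Solinas et al. (2025), with the known environment and control absorbed into time-dependent kernels.

### 2.1 NOTATION

Let $\mathsf X$ be a standard Borel **state space** and $\mathsf Y$ a finite set of at least two **observations**. A **system** consists of an initial law $p_0$, transition kernels $T_t$, and emission functions $H_t$ for $1\le t\le\tau$. It generates
$$X_0\sim p_0,\qquad X_t\sim T_t(X_{t-1},\cdot),\qquad Y_t\sim H_t(X_{t-1},X_t).$$
For a measure $\mu$, define
$$\Phi_t^y\mu(dx')=\int\mu(dx)\,T_t(x,dx')\,H_t(x,x')[y].$$
Let $\omega_t(\mu,y)$ be its mass and $B_t(\mu,y)$ its normalization, chosen arbitrarily if the mass is zero. The **belief** $p_t=B_t(p_{t-1},Y_t)$ is the law of $X_t$ given $Y_{1:t}$.

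A system is **$\epsilon$-positive** if there are numbers $c_t(y)>0$ such that
$$\epsilon\, c_t(y)\le H_t(x,x')[y]\le c_t(y)$$
for all $t,y,x$ and $T_t(x,\cdot)$-almost every $x'$. The $\epsilon$-global observation positivity of Solinas et al. (2025) implies this with $c_t(y)=1$.

We write $\mu(f)=\int f\,d\mu$, $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$, and $h^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. The Hellinger distance $h$ is a metric that contracts under Markov kernels. Its square is convex and satisfies $\mathrm{TV}^2\le2h^2$. Logarithms are natural. The letters $C,c$ denote positive universal constants that may change between lines.

### 2.2 NEURAL BAYESIAN FILTERING

A **model** consists of encoders $\mathcal E_t$, generators $\theta\mapsto g_{t,\theta}$, and a fixed initial embedding $\theta_0$. Write $g_t=g_{t,\theta_t}$ for the filter's belief. At step $t$, NBF independently draws
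$$x_i\sim g_{t-1},\qquad x_i'\sim T_t(x_i,\cdot),\qquad w_i=H_t(x_i,x_i')[Y_t],\qquad i=1,\dots,n.$$
It then sets $\theta_t=\mathcal E_t(x'_{1:n},\bar w_{1:n})$, where $\bar w_i=w_i/\sum_jw_j$. We set $\bar w=0$ if all weights vanish. Its estimate of $p_t(\varphi)$ is $\hat\mu_t(\varphi)=\sum_i\bar w_i\varphi(x_i')$.

The encoder receives neither $\theta_{t-1}$ nor the observations, so all memory must pass through the particles. A model is **invariant** if its encoders depend only on the measure $\sum_i\bar w_i\delta_{x_i'}$ (Fishman et al., 2025). NBF's weighted mean pooling has this property. Dependence on $t$ can be implemented by appending a step counter to the state.

A class $\mathcal Q$ of distributions is **$\eta$-rich** if, for each $t\le\tau$, every mixture of possible values of $p_t$ is within squared Hellinger distance $\eta$ of a member of $\mathcal Q$.

## 3 EMBEDDING BELIEFS WITH SHORT LABELS

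In this section, we define the model behind our main bound. We then show why reproducing the particles perfectly can be much worse.

### 3.1 MODEL DEFINITION

The model is built one step at a time. Its embeddings are integers $\theta_t\in\{1,\dots,|\mathsf Y|^t\}$. Identify $\mathsf Y$ with $\{1,\dots,|\mathsf Y|\}$ and put $N=\epsilon n/3$.

**Candidates.** At step $t$ there are $J=|\mathsf Y|^t$ candidate distributions,
$$\rho_a=B_t(g_{t-1,m},y),\qquad a=|\mathsf Y|(m-1)+y.$$
The weighted particles target the candidate with index $A_t=|\mathsf Y|(\theta_{t-1}-1)+Y_t$. Using densities with respect to a common measure, define the mean-pooled score
$$S(\rho)=\tfrac12\sum_{i:\bar w_i>0}\bar w_i\log\rho(x_i').$$

**Embedding Function.** The encoder has distinct positive parameters $V_1,\dots,V_J$, chosen in Lemma B.2. It estimates the candidate, moves to a nearby candidate with small $V_b$, and relabels:
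$$\begin{aligned}
\hat A&=\arg\max_b\ \{S(\rho_b)-(2/N)\log b\},\\
A'&=\arg\min_b\ \{\log V_b+(N/8)\,h^2(\rho_{\hat A},\rho_b)\},\\
\theta_t&=\operatorname{rk}(A').
\end{aligned}\tag{1}$$
Here $\operatorname{rk}(b)$ is the rank of $V_b$ in increasing order. Ties go to the smallest index.

**Generator.** Let $q_{t,m}$ be the law of the true state $X_t$ given $\theta_t=m$ when this filter is run. It is a mixture of beliefs. Choose $g_{t,m}\in\mathcal Q$ with $h^2(g_{t,m},q_{t,m})\le\eta$, and choose it arbitrarily for labels of probability zero. The law $q_{t,m}$ is the population optimum of training the generator by log-loss on the realized state, the objective used by Solinas et al. (2026).

### 3.2 ILLUSTRATIVE EXAMPLE: HIDDEN BITS

A perfect model in the sense of Solinas et al. (2025) returns the weighted empirical measure whenever that measure belongs to its belief family. If the family contains every distribution, as it does when initial laws are unrestricted, NBF becomes the bootstrap particle filter. It then inherits the familiar curse of dimensionality.

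Let the state be static and uniform on $\{\pm1\}^\tau$, and let $Y_t$ equal coordinate $t$ with probability $3/4$. This system is $1/3$-positive. For the coordinate functions $\varphi_j$, we have $p_\tau(\varphi_j)=Y_j/2$.

Every particle is a copy of an initial particle. By Hoeffding's inequality, with probability at least $1-ne^{-\tau/32}$, all initial particles $x$ satisfy $\tau^{-1}\sum_j\varphi_j(x)Y_j\le1/4$. On this event,
$$\tau^{-1}\sum_j|\hat\mu_\tau(\varphi_j)-p_\tau(\varphi_j)|\ge1/4.$$
Thus some coordinate has expected error at least $1/8$ whenever $n\le e^{\tau/32}/2$. The next section shows that $O(\tau)$ particles suffice with our model.

## 4 CONVERGENCE OF NBF WITH AN OPTIMAL MODEL

We measure error along the whole trajectory, averaging over the observations and the particles:
$$\mathcal R=\mathbb E\max_{0\le t\le\tau}\mathrm{TV}(p_t,g_t)^2.$$

**Theorem 4.1** (NBF Error Bound). *For every system, every $n\ge1$, and every $\eta$-rich class $\mathcal Q$, there are invariant models with generators in $\mathcal Q$ achieving the following bounds.*

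*(a) If the system is $\epsilon$-positive,*
$$\mathcal R\le C\left(\frac{\tau\log|\mathsf Y|}{\epsilon n}+\tau\eta\right).$$

*(b) With no positivity assumption,*
$$\mathcal R\le C\left(\frac{\tau^2|\mathsf Y|\log|\mathsf Y|}{n}+\tau\eta\right).$$

*The same bounds hold for $\max_{t\le\tau}\mathbb E\,h^2(p_t,g_t)$.*

Squared Hellinger distance is within universal factors of the Jensen–Shannon divergence used in the NBF experiments. The theorem also controls NBF's expectation estimates.

**Corollary 4.2** (NBF Convergence Rate). *In Theorem 4.1(a), the model can be chosen so that every measurable $\varphi$ with $|\varphi|\le1$ also satisfies*
$$\mathbb E\max_{1\le t\le\tau}|\hat\mu_t(\varphi)-p_t(\varphi)|^2\le C\left(\frac{\tau\log|\mathsf Y|}{\epsilon n}+\tau\eta\right).$$
*For a fixed system and $\eta=0$, the models can further be chosen so that this maximum tends to zero almost surely as $n\to\infty$.*

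For $\eta=0$, conditioning on any fixed observation sequence recovers both conclusions of Solinas et al. (2025) for these models. The next theorem shows that the rates in Theorem 4.1 are optimal.

**Theorem 4.3** (Lower Bounds). *Let $\tau\ge2$ and $n\ge1$.*

*(a) For every $k\ge1$, there is a finite, time-homogeneous, $1/2$-positive system with $|\mathsf Y|=2^k$ on which every model has*
$$\mathcal R\ge c\min\{1,\tau\log|\mathsf Y|/n\}.$$

*(b) There is a finite system with $|\mathsf Y|=2$ on which every invariant model has*
$$\mathcal R\ge c\min\{1,\tau^2/n\}.$$

For binary observations, the worst-case value of $\mathcal R$ under the best invariant model is therefore $\Theta(\min\{1,\tau/n\})$ over $1/2$-positive systems. Over all systems it is $\Theta(\min\{1,\tau^2/n\})$.

The models above are tailored to a system. NBF is also meant to reuse one model when the dynamics change. Let $\mathcal C$ be a finite set of $\epsilon$-positive pairs $(T,H)$. A **controller** selects a pair at each step as a function of past observations and embeddings. The simulator uses that pair, but the model is not told which one was selected.

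**Theorem 4.4** (One Shared Model). *Given $p_0,\mathcal C,\tau,n$, there is one time-independent invariant model such that, for every controller and every $\delta\in(0,1]$,*
$$\mathbb P\Big(\max_{t\le\tau}\mathrm{TV}(p_t,g_t)\ge\delta\Big)\le\frac C\delta\sqrt{\frac{\tau^3\log(2|\mathcal C||\mathsf Y|)}{\epsilon n}}.$$
*Its generator outputs only exact beliefs of finite control–observation histories.*

All proofs appear in the appendix.

## 5 DISCUSSION

The results show that the particles are a sufficient memory for NBF on any state space. Under positivity, their number need only be proportional to the length of the observation record. Theorem 4.3(a) also shows that no bound can be uniform over both state spaces and observation alphabets.

Our upper bounds concern what a well-chosen model can achieve. Its embedding has only $\tau\log_2|\mathsf Y|$ bits, but its encoder and generator may be exponentially large. We do not show that a small network represents them or that gradient training finds them. The lower bounds concern the full belief, rather than one test function. We do not claim optimality in $\epsilon$, in $\eta$, in the alphabet factor of Theorem 4.1(b), or in Theorem 4.4.

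### 5.1 RELATED WORK

The closest result is the consistency theorem of Solinas et al. (2025). For particle filters, long-time guarantees follow from mixing, drift, or ergodicity conditions (Del Moral & Guionnet, 2001; van Handel, 2009; Whiteley, 2013). Tan & Xu (2026) use a Doeblin condition. Del Moral & Gerber (2026) control general approximate filters along whole trajectories under conditions that imply forgetting. Such results have better horizon dependence where they apply, with constants that depend on the system. Ours also cover systems that never forget.

Rebeschini & van Handel (2015) remove dependence on dimension for local errors under decay of correlations. Du et al. (2021) obtain particle requirements that depend on the inverse likelihood of the observations, which can be exponential in the horizon. Boyen & Koller (1998) control repeated belief compression through contraction of the dynamics.

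Several ingredients have precedents. The first line of (1) is a minimum description length estimator, and its analysis follows Barron & Cover (1991) and the localized bounds of Zhang (2006). The second uses an exponential race, as in Miller et al. (2013) and Li & El Gamal (2018). Trading distortion against code length goes back to entropy-constrained quantization (Chou et al., 1989). Fitting each step on the output of earlier steps resembles forward training (Ross & Bagnell, 2010).

Inequality (6) below is a reverse-time form of Hellinger subadditivity (Jayram, 2009). The lower bounds use Fano's inequality and a covering argument in the style of Yang & Barron (1999). The new steps are the label-length inequality in Lemma B.2 and its combination with the trajectory bound in Lemma B.3.

## 6 CONCLUSION

We determined the worst-case particle complexity of Neural Bayesian Filtering with the best invariant model. For a fixed observation alphabet, it is linear in the horizon under positivity and quadratic without it. Neither bound depends on the state space. Finding efficiently trainable models that attain these rates remains open.

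## A MODEL CONSTRUCTION PSEUDOCODE

The following construction is carried out before filtering. The resulting encoders are deterministic.

**Algorithm 1:** Building the model

1. Set $\theta_0=1$ and choose $g_{0,1}\in\mathcal Q$ with $h^2(g_{0,1},p_0)\le\eta$.
2. For $t=1,\dots,\tau$:
   1. Form the candidates $\rho_a$ and the law of $A_t$ under the steps already built.
   2. For Theorem 4.1(a), use encoder (1) with the parameters from Lemma B.2. For Theorem 4.1(b), use $\theta_t=A'=\arg\max_bS(\rho_b)$.
   3. Choose $g_{t,m}\in\mathcal Q$ within squared Hellinger distance $\eta$ of $\mathrm{Law}(X_t\mid\theta_t=m)$.

## B PROOF OF THEOREM 4.1

We first prove a testing bound for weighted particles. We then relate one-step errors to label lengths, and finally show that squared one-step errors add over time.

Say that i.i.d. pairs $(x_i',w_i)$ **target $\rho$ with mass $\omega>0$** if $0\le w_i\le1$ and $\mathbb E[w_if(x_i')]=\omega\rho(f)$ for all bounded measurable $f$. Given $A_t$, the NBF particles target $\rho_{A_t}$ with mass $\omega_t(g_{t-1},Y_t)$, provided this is positive. Under $\epsilon$-positivity, we may divide the weights by $c_t(Y_t)$. This leaves $\bar w$ unchanged and makes the mass at least $\epsilon$.

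**Lemma B.1** (Weighted Likelihood Test). *Suppose $n$ particles target $\rho$ with mass $\omega$. For any law $\rho'$, write $h^2=h^2(\rho,\rho')$. Then*
$$\mathbb P(S(\rho')\ge S(\rho))\le e^{-n\omega h^2}.\tag{2}$$
*If $\omega\ge\epsilon$, then for every real $z\le1$,*
$$\mathbb P(S(\rho')-S(\rho)\ge z)\le e^{-N(z+h^2)}.\tag{3}$$

*Proof.* Almost surely, $\rho(x_i')>0$ whenever $w_i>0$. Let $f=e^{-z}\sqrt{\rho'/\rho}$. The event $S(\rho')-S(\rho)\ge z$ implies $\prod_if(x_i')^{w_i}\ge1$, where factors of weight zero equal one. Since $f^w\le1+w(f-1)$, Markov's inequality bounds its probability by
$$\exp\{-n\omega[1-e^{-z}(1-h^2)]\}.$$
Taking $z=0$ gives (2). For (3), put $u=z+h^2\le2$. The claim is trivial if $u\le0$. Otherwise the bracket is at least $1-e^{-u}\ge u/3$. ∎

**Lemma B.2** (Errors Shorten Labels). *Let $\rho_1,\dots,\rho_J$ be laws with $2\log J\le N$, and let $A$ be a random index. Suppose that, given $A$, the particles target $\rho_A$ with mass at least $\epsilon$. There are fixed $V_1,\dots,V_J$ for which encoder (1) satisfies*
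$$\frac N{16}\,\mathbb E\,h^2(\rho_A,\rho_{A'})+2\,\mathbb E\log\operatorname{rk}(A')\le2\,\mathbb E\log A+7.$$

*Proof.* Put
$$D(a,b)=Nh^2(\rho_a,\rho_b),\qquad W(a)=\sum_bb^{-2}e^{-D(a,b)/4}.$$
Since $h$ is a metric, $D(a,b)\le2D(a,a')+2D(a',b)$.

**Estimation.** Given $A=a$, the event $\hat A=b$ implies $S(\rho_b)-S(\rho_a)\ge(2/N)\log(b/a)$. This threshold is at most one, so (3) gives
$$\mathbb P(\hat A=b\mid A=a)\le(a/b)^2e^{-D(a,b)}.$$
Hence $\mathbb E[e^{3D(a,\hat A)/4}\mid A=a]\le a^2W(a)$. By Jensen's inequality,
$$\tfrac34\,\mathbb E D(A,\hat A)\le\mathbb E[2\log A+\log W(A)].\tag{4}$$

**Merging.** For now, let the $V_b$ be exponential variables with means $b^2$, independent of each other and of everything else. Given $(A,\hat A)$, the variable $\min_bV_be^{D(\hat A,b)/8}$ is exponential with rate
$$\sum_bb^{-2}e^{-D(\hat A,b)/8}\ge e^{-D(A,\hat A)/4}\,W(A).$$
The minimum is attained at $A'$. Jensen's inequality therefore gives
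$$\mathbb E[\log V_{A'}+D(\hat A,A')/8]\le\mathbb E[D(A,\hat A)/4-\log W(A)].$$
Adding (4) cancels $W(A)$. Since $D(A,A')/16\le D(A,\hat A)/8+D(\hat A,A')/8$, we obtain
$$\mathbb E[\log V_{A'}+D(A,A')/16]\le2\,\mathbb E\log A.\tag{5}$$

**Relabeling.** Let $\Gamma=\max_b\operatorname{rk}(b)/\sqrt{V_b}$. For $v>0$,
$$\sum_b\mathbb P(V_b\le v)\le\int_0^\infty\min\{1,v/x^2\}\,dx=2\sqrt v.$$
If $\Gamma\ge u$, then for some $j\ge1$ at least $j$ of the $V_b$ are at most $j^2/u^2$. By independence and a union bound, for $u\ge4e$,
$$\mathbb P(\Gamma\ge u)\le\sum_{j\ge1}\frac{(2j/u)^j}{j!}\le\sum_{j\ge1}(2e/u)^j\le\frac{4e}u.$$
Thus $\mathbb E\log\Gamma\le\log(4e)+1<7/2$. Now combine (5) with $2\log\operatorname{rk}(A')\le\log V_{A'}+2\log\Gamma$. This proves the claim on average over $V$, so some realization with distinct entries satisfies it. ∎

The next lemma applies to any model with finitely many embeddings. Define
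$$q_t=\mathrm{Law}(X_t\mid\theta_t),\qquad r_t=\mathrm{Law}(X_t\mid A_t)=B_t(q_{t-1},Y_t),$$
where we identify $A_t$ with $(\theta_{t-1},Y_t)$. Given $A_t$, the new embedding is independent of $X_{0:t}$, $Y_{1:t}$, and all earlier embeddings. Consequently $r_t$ is also the law of $X_t$ given $(A_t,\theta_t)$, and $q_t=\mathbb E[r_t\mid\theta_t]$.

**Lemma B.3** (Squared Errors Add). *Let $L=\sum_{t=1}^\tau\mathbb E\,h^2(r_t,q_t)$. Then*
$$\max_{t\le\tau}\mathbb E\,h^2(p_t,q_t)\le40L,\qquad\mathbb E\max_{t\le\tau}\mathrm{TV}(p_t,q_t)^2\le CL.$$

*Proof.* Take densities with respect to the law of $X_t$, and define
$$\xi_t=\frac{q_t(X_t)}{r_t(X_t)},\qquad\Lambda_t=\prod_{s=1}^t\xi_s.$$
The denominators are positive almost surely. We show that $\Lambda_t$ cannot fall much below one, and then transfer this bound to the beliefs.

**Step 1: reverse time.** Let $\mathcal G_t$ be generated by $(X_t,\theta_t)$ and $(X_s,Y_s,\theta_s)_{t<s\le\tau}$. These σ-fields decrease in $t$, and $\xi_t$ is $\mathcal G_{t-1}$-measurable. By the Markov property, the law of $A_t$ given $\mathcal G_t$ depends only on $(X_t,\theta_t)$. Write $r_{t,a}$ for the value of $r_t$ on $\{A_t=a\}$. Bayes' rule gives
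$$\mathbb P(A_t=a\mid\mathcal G_t)=\mathbb P(A_t=a\mid\theta_t)\,\frac{r_{t,a}(X_t)}{q_t(X_t)}.$$
It follows that $\mathbb E[\xi_t\mid\mathcal G_t]\le1$.

Set $d_t=\sqrt{\xi_t}-1$ and $\gamma_t=-\mathbb E[d_t\mid\mathcal G_t]$. Then
$$\gamma_t\ge0,\qquad\mathbb E[d_t^2\mid\mathcal G_t]\le2\gamma_t,\qquad\mathbb E\gamma_t=\mathbb E\,h^2(r_t,q_t).$$
Let $M_t=\sum_{s\le t}(d_s+\gamma_s)$. Its summands are reverse martingale differences, so $\mathbb EM_t=0$ and $\mathbb EM_t^2\le2L$. Doob's inequality for the tail sums $M_\tau-M_t$ gives $\mathbb E\max_tM_t^2\le32L$.

Let $\Delta=\sum_{s\le\tau}(\gamma_s+d_s^2)$ and $\Omega=\{\Delta\le1/4\}$. We have $\mathbb E\Delta\le3L$ and $\mathbb P(\Omega^c)\le12L$. On $\Omega$, every $|d_s|\le1/2$, so $\log(1+d_s)\ge d_s-d_s^2$. Therefore
$$\sqrt{\Lambda_t}\ge1+M_t-\Delta\quad\text{on }\Omega.$$
Taking expectations and using Cauchy–Schwarz,
$$1-\mathbb E\sqrt{\Lambda_t}\le\mathbb P(\Omega^c)+\mathbb E[M_t\mathbf 1_{\Omega^c}]+\mathbb E\Delta\le20L.\tag{6}$$
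Also, $U=\max_t(1-\Lambda_t)_+$ is at most $2(\max_t|M_t|+\Delta)$ on $\Omega$ and at most one elsewhere. Since $\Delta^2\le\Delta/4$ on $\Omega$,
$$\mathbb EU^2\le CL.\tag{7}$$

**Step 2: forward time.** Let $\mathcal F_t$ be the finite σ-field generated by $(Y_{1:t},\theta_{1:t})$. The law of $X_t$ given $\mathcal F_t$ is $p_t$. The process
$$Z_t=\prod_{s=1}^t\frac{\omega_s(q_{s-1},Y_s)}{\omega_s(p_{s-1},Y_s)}$$
is a nonnegative $\mathcal F_t$-supermartingale with $Z_0=1$. We claim that, for all measurable $f\ge0$,
$$\mathbb E[\Lambda_tf(X_t)\mid\mathcal F_t]\le Z_tq_t(f).\tag{8}$$
This holds at $t=0$. If it holds at $t-1$, Bayes' rule and the conditional independence of $\theta_t$ give
$$\mathbb E[\Lambda_{t-1}f(X_t)\mid\mathcal F_t]\le\frac{Z_{t-1}\,(\Phi_t^{Y_t}q_{t-1})(f)}{\omega_t(p_{t-1},Y_t)}=Z_tr_t(f).$$
On each atom of $\mathcal F_t$, replace $f$ by $f\,(q_t/r_t)\mathbf 1_{\{r_t>0\}}$. This proves (8).

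By (8), the function $u(x)=\mathbb E[\Lambda_t\mid\mathcal F_t,X_t=x]$ satisfies $u\,p_t\le Z_tq_t$. Jensen's inequality now gives
$$\mathbb E\sqrt{\Lambda_t}\le\mathbb E\big[\sqrt{Z_t}\,(1-h^2(p_t,q_t))\big].\tag{9}$$
Using $2ab\le a^2+b^2$ and $\mathbb EZ_t\le1$, the right side is at most $1-\frac12\mathbb E\,h^2(p_t,q_t)$. With (6), this proves the first assertion.

**Step 3: the maximum.** Applying (8) to indicator functions gives
$$\mathrm{TV}(p_t,q_t)\le\mathbb E[U\mid\mathcal F_t]+\min\{1,(Z_t-1)_+\}.\tag{10}$$
By (7) and Doob's inequality, the maximum over $t$ of the first term has second moment at most $CL$.

For the second term, (6) and (9) give $1-\mathbb E\sqrt{Z_\tau}\le20L$, and hence $\mathbb E(\sqrt{Z_\tau}-1)^2\le40L$. The process $\pi_t=\sqrt{Z_t}-\mathbb E[\sqrt{Z_\tau}\mid\mathcal F_t]$ is a nonnegative supermartingale with $\pi_0\le20L$. Thus $\mathbb P(\max_t\pi_t\ge v)\le20L/v$, and integration gives $\mathbb E\min\{1,\max_t\pi_t\}^2\le40L$. Finally,
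$$\begin{aligned}\min\{1,(Z_t-1)_+\}&\le3\min\{1,(\sqrt{Z_t}-1)_+\}\\&\le3\big|\mathbb E[\sqrt{Z_\tau}-1\mid\mathcal F_t]\big|+3\min\{1,\pi_t\}.\end{aligned}$$
Doob's inequality bounds the remaining martingale, and (10) completes the proof. ∎

*Proof of Theorem 4.1.* Use Algorithm 1. In part (a), we may assume $2\tau\log|\mathsf Y|\le N$, since otherwise any constant model satisfies the bound. Let $\tilde r_t=\rho_{A_t}=B_t(g_{t-1},Y_t)$ be the targeted candidate and $\hat r_t=\rho_{A'}$ the selected one. Put $e_t=\mathbb E\,h^2(\tilde r_t,\hat r_t)$.

**Generator error.** Fix $\theta_{t-1}$. Let $\mu$ and $\nu$ be the joint laws of the next observation and state, starting from $q_{t-1}$ and $g_{t-1}$ respectively. Then $h(\mu,\nu)\le\sqrt\eta$. Let $\nu'$ have the observation marginal of $\mu$ and the conditional state laws of $\nu$. The distance $h(\nu,\nu')$ equals the distance between the observation marginals, so it is also at most $\sqrt\eta$. Hence
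$$\mathbb E[h^2(r_t,\tilde r_t)\mid\theta_{t-1}]=h^2(\mu,\nu')\le4\eta.\tag{11}$$

**One-step error.** The law $\hat r_t$ is a function of $\theta_t$, and $q_t=\mathbb E[r_t\mid\theta_t]$. Convexity gives $\mathbb E\,h^2(q_t,\hat r_t)\le\mathbb E\,h^2(r_t,\hat r_t)$. By the triangle inequality and (11),
$$\mathbb E\,h^2(r_t,q_t)\le4\,\mathbb E\,h^2(r_t,\hat r_t)\le32\eta+8e_t.\tag{12}$$
Since $h^2(q_t,g_t)\le\eta$, Lemma B.3 bounds both errors in the theorem by $C(\tau\eta+\sum_te_t)$. It remains to bound this sum.

**Part (a).** We have $A_t\le|\mathsf Y|\theta_{t-1}$, so Lemma B.2 gives
$$\frac N{16}e_t\le2\,\mathbb E\log\theta_{t-1}-2\,\mathbb E\log\theta_t+2\log|\mathsf Y|+7.$$
The label terms telescope. Since $\theta_0=1$ and $\theta_\tau\ge1$,
$$\sum_te_t\le\frac{16\tau(2\log|\mathsf Y|+7)}N\le\frac{C\tau\log|\mathsf Y|}{\epsilon n}.$$

**Part (b).** Put $\omega=\omega_t(g_{t-1},Y_t)$ and $\kappa=1+\tau\log|\mathsf Y|$. By (2) and a union bound,
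$$\mathbb P(h^2(\tilde r_t,\hat r_t)\ge u\mid A_t)\le|\mathsf Y|^\tau e^{-n\omega u}.$$
The conditional mean is therefore at most $\min\{1,\kappa/(n\omega)\}$, read as one when $\omega=0$. Given $\theta_{t-1}$, the observation $y$ has probability
$$\omega_t(q_{t-1},y)\le2\omega_t(g_{t-1},y)+2\Big(\sqrt{\omega_t(q_{t-1},y)}-\sqrt{\omega_t(g_{t-1},y)}\Big)^2.$$
Summing over $y$ gives $e_t\le2|\mathsf Y|\kappa/n+4\eta$. Summing over $t$ finishes the proof. ∎

*Proof of Corollary 4.2.* Again assume $2\tau\log|\mathsf Y|\le N$. Given $A_t$, the particles target $\tilde r_t$ with mass $\omega\ge\epsilon$. Write
$$\zeta=\hat\mu_t(\varphi)-\tilde r_t(\varphi),\qquad\hat\omega=\frac1n\sum_iw_i,\qquad\hat s=\frac1n\sum_iw_i(\varphi(x_i')-\tilde r_t(\varphi)).$$
Then $\omega\zeta=\hat s+\zeta(\omega-\hat\omega)$ and $|\zeta|\le2$. Both $\hat s$ and $\omega-\hat\omega$ have conditional second moment at most $\omega/n$. Thus $\mathbb E\zeta^2\le9/(\epsilon n)$. Moreover,
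$$|\tilde r_t(\varphi)-p_t(\varphi)|\le2\,\mathrm{TV}(\tilde r_t,q_t)+2\,\mathrm{TV}(q_t,p_t).$$
Bound the maxima of $\zeta^2$ and $\mathrm{TV}(\tilde r_t,q_t)^2$ by their sums over $t$. Equations (11)–(12) and Lemma B.3 then give the stated inequality.

Now fix the system and let $\eta=0$. Consider the model that maximizes $S$ over the finitely many possible values of $p_t$ and generates from the maximizer. Let $\delta_0>0$ be a lower bound on $h^2$ between distinct values of the same $p_t$. By (2), this model has $g_t=p_t$ for all $t$, except with probability at most $\tau|\mathsf Y|^\tau e^{-\epsilon n\delta_0}$.

Together with the bound on $\zeta$, this shows that the model satisfies all the stated inequalities for large $n$. Use it for those $n$. For any fixed $u>0$, Hoeffding's inequality applied to $\hat s$ and $\hat\omega$ makes $\mathbb P(|\zeta|>u)$ exponentially small in $n$. The Borel–Cantelli lemma gives almost sure convergence. ∎

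## C PROOF OF THEOREM 4.3

Both parts store the observations in the belief and show that too few particles cannot carry them across one step. Write $I$ for mutual information and $\mathrm{Ent}$ for Shannon entropy. For an integer-valued variable $\ell$, comparison with the law proportional to $e^{-6|\ell|}$ gives
$$\mathrm{Ent}(\ell)\le6\,\mathbb E|\ell|+0.005.\tag{13}$$

**Lemma C.1** (Reading Bits from a Belief). *Let $\beta_1,\dots,\beta_m$ be independent uniform signs, and let $K\le4m$ and $\delta>0$. Fix $m$ disjoint ordered pairs of states. Suppose the law $p$ gives masses $(1\pm\delta\beta_l)/K$ to pair $l$. Any random law $g$ with $\mathbb E\,\mathrm{TV}(p,g)\le\delta/16$ satisfies $I(\beta;g)\ge K/32$.*

*Proof.* Guess $\beta_l$ by comparing the two masses that $g$ gives to pair $l$. Each wrong guess contributes at least $2\delta/K$ to $\|p-g\|_1$. The expected number of errors is thus at most $K/16\le m/4$. Fano's inequality for each bit and concavity of the binary entropy $h_{\rm bin}$ give
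$$I(\beta;g)\ge m\big(\log2-h_{\rm bin}(1/4)\big)\ge m/8\ge K/32.\qquad∎$$

*Proof of Theorem 4.3(a).* Put
$$K=2\tau k,\qquad u=\tfrac1{40}\min\{1,\sqrt{K/n}\},\qquad\delta=u/1200.$$
Let $\mathsf Y=\{\pm1\}^k$, and let $p_0$ be uniform on the $K$ states $(i,j,s)\in\mathbb Z_\tau\times\{1,\dots,k\}\times\{\pm1\}$. Each transition decreases $i$ by one modulo $\tau$. The probability of emitting $y$ is $2^{-k}(1+\delta sy_j)$ if the new value of $i$ is zero, and $2^{-k}$ otherwise. This system is time-homogeneous and $1/2$-positive.

Name each state by its initial coordinate $i\in\{1,\dots,\tau\}$. Each state emits an informative observation only at time $i$. Averaging over $s$ shows that $Y_1,\dots,Y_\tau$ are independent and uniform, and that
$$p_t(i,j,s)=\big(1+\delta sY_{i,j}\mathbf 1_{\{i\le t\}}\big)/K.$$
Suppose that $\mathbb E\,\mathrm{TV}(p_t,g_t)\le\delta/16$ for both $t=\tau-1$ and $t=\tau$. Let $\beta=Y_{1:\tau-1}$, which consists of $(\tau-1)k\ge K/4$ signs. Let $g=g_{\tau-1}$, and let $x_{1:n}$ be the particles drawn from it.

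The output $g_\tau$ is a function of $x_{1:n}$ and $Y_\tau$, and $Y_\tau$ is independent of $(\beta,x_{1:n})$. Lemma C.1 and data processing give
$$K/32\le I(\beta;g_\tau)\le I(g;x_{1:n}).\tag{14}$$

To bound the right side, let $\ell_x$ be $(\sqrt{Kg(x)}-1)/u$ rounded toward zero. By our supposition, $g$ has expected $L^1$ distance at most $2\delta$ from the uniform law. Since $|\sqrt v-1|\le|v-1|$, we have $\sum_x\mathbb E|\ell_x|\le2\delta K/u$. By (13), the vector $\ell$ has entropy at most $0.015K$.

Define $f(x)=(1+u(\ell_x+1))^2/K$. Then $0<\sqrt{f(x)}-\sqrt{g(x)}\le2u/\sqrt K$. Let $\bar f$ be the normalization of $f$. Using $\log v\le v-1$,
$$\mathrm{KL}(g\|\bar f)\le\sum_x\frac{(f(x)-g(x))^2}{f(x)}\le4\sum_x\big(\sqrt{f(x)}-\sqrt{g(x)}\big)^2\le16u^2.$$
Since $\bar f$ is a function of $\ell$,
$$I(g;x_{1:n})\le\mathrm{Ent}(\ell)+n\,\mathbb E\,\mathrm{KL}(g\|\bar f)\le0.025K.$$
This contradicts (14). Hence $\mathcal R\ge(\delta/16)^2$, as required. ∎

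*Proof of Theorem 4.3(b).* Put $m=\lfloor\tau/2\rfloor$, $K=2m$, and $\alpha=\min\{1/2,K/(600n)\}$. A state consists of a static uniform pair $(i,s)\in\{1,\dots,m\}\times\{\pm1\}$ and a flag, initially $-1$.

For $t\le m$, the state is unchanged and emits $y\in\{\pm1\}$ with probability $\frac12(1+\frac12sy\mathbf 1_{\{i=t\}})$. For $t>m$, the flag is redrawn independently, equals $+1$ with probability $\alpha$, and is observed exactly.

Let $t^*$ be the first time after $m$ at which $+1$ is observed, and condition on $t^*=t\le\tau$. The signs $\beta=Y_{1:m}$ remain independent and uniform. The belief $p_t$ gives mass $(1+s\beta_i/2)/K$ to the flagged state $(i,s,+1)$.

Only flagged particles have positive weight, and their weights are equal. For an invariant model, $g_t$ is therefore a function of the particle counts at the $K$ flagged states. These counts have expected sum $\alpha n$. By (13),
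$$I(\beta;g_t\mid t^*=t)\le6\alpha n+0.005K\le0.015K<K/32.$$
Lemma C.1 with $\delta=1/2$ gives $\mathbb E[\mathrm{TV}(p_t,g_t)\mid t^*=t]>1/32$. Consequently
$$\mathcal R\ge\frac{\mathbb P(t^*\le\tau)}{32^2}\ge\frac{1-(1-\alpha)^m}{32^2}\ge c\min\{1,\tau^2/n\}.\qquad∎$$

## D PROOF OF THEOREM 4.4

*Proof.* Put $\lambda=\log(2|\mathcal C||\mathsf Y|)$. We may assume $N\ge2\tau^3\lambda$, since otherwise the bound is trivial. For a finite word $u$ over $\mathcal C\times\mathsf Y$, let $\rho_u$ be the belief after that history. Note that $\sum_ue^{-\lambda|u|}=2$. Let
$$\ell^*=\left\lfloor\frac N{(\tau+1)\lambda}\right\rfloor\ge\frac N{4\tau\lambda}.$$
The encoder outputs the word of length at most $\ell^*$ that maximizes $S(\rho_u)-(\tau+1)\lambda|u|/N$. The generator maps $u$ to $\rho_u$, and $\theta_0$ is the empty word.

**One-step errors.** Let $v$ be $\theta_{t-1}$ followed by the current pair and observation. The particles target $\rho_v$. If $|\theta_{t-1}|<\ell^*$, then $v$ is a candidate, and (3) gives, conditionally on the past and $Y_t$,
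$$\mathbb P(\theta_t=u)\le\exp\{-Nh^2(\rho_v,\rho_u)-(\tau+1)\lambda(|u|-|v|)\}.$$
Set $h_t=h(\rho_v,g_t)$ in this case. Summing over $u$ shows that $\exp\{Nh_t^2+\tau\lambda|\theta_t|-(\tau+1)\lambda|v|\}$ has conditional mean at most two. If $|\theta_{t-1}|=\ell^*$, set $h_t=0$ and note that $|\theta_t|\le|\theta_{t-1}|$. Applying Jensen's inequality in the first case and combining the cases,
$$N\,\mathbb Eh_t^2+\tau\lambda\,\mathbb E|\theta_t|\le(\tau+1)\lambda\,\mathbb E|\theta_{t-1}|+3\tau\lambda.\tag{15}$$
This holds under any sequential law for the observations, because we conditioned on $Y_t$.

Dropping $h_t$ in (15) and iterating gives $\mathbb E|\theta_t|\le3\tau(e-1)\le6\tau$. Summing (15) then gives $\sum_t\mathbb Eh_t^2\le9\tau^2\lambda/N$. Let $a_t=\mathrm{TV}(\rho_v,g_t)$, so that $a_t\le\sqrt2\,h_t+\mathbf 1_{\{|\theta_{t-1}|=\ell^*\}}$. By Cauchy–Schwarz and Markov's inequality,
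$$\sum_t\mathbb Ea_t\le\sqrt{18\tau^3\lambda/N}+6\tau^2/\ell^*\le C\sqrt{\tau^3\lambda/N}.\tag{16}$$

**Accumulation.** Let $\mathcal F_t$ be generated by the observations and embeddings, and define $\Phi_t,\omega_t$ using the selected pair. The process
$$Z_t=\prod_{s\le t}\frac{\omega_s(g_{s-1},Y_s)}{\omega_s(p_{s-1},Y_s)}$$
is a positive martingale. Reweighting by $Z_\tau$ changes only the conditional laws of the observations. Thus (16) also bounds $\sum_t\mathbb E[Z_ta_t]$.

Let $D_t=\|p_t-Z_tg_t\|_1$. Since $|Z_t-1|\le D_t$, we have $\mathrm{TV}(p_t,g_t)\le D_t$. Moreover,
$$\mathbb E\big[\|p_t-Z_t\rho_v\|_1\mid\mathcal F_{t-1}\big]=\sum_y\|\Phi_t^y(p_{t-1}-Z_{t-1}g_{t-1})\|_1\le D_{t-1}.$$
By the triangle inequality, $D_t-2\sum_{s\le t}Z_sa_s$ is a supermartingale starting at zero. Stopping when $D_t$ first reaches $\delta$ gives
$$\delta\,\mathbb P\Big(\max_{t\le\tau}D_t\ge\delta\Big)\le2\sum_t\mathbb E[Z_ta_t]\le C\sqrt{\tau^3\lambda/N}.$$
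Substituting $N=\epsilon n/3$ completes the proof. ∎
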